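\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\size}[1]{[\![#1]\!]}
\newcommand{\lin}[1]{\overrightarrow{#1}}
\newcommand{\ot}{\leftarrow}

\title{Arrow Contraction in Tropical Diagrams by Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The contraction theorem of Matveev and Portegies concerns an admissible
fan $[X]\ot[Z]\to[U]$ in a tropical diagram of probability spaces. It
says that the arrow $[Z]\to[X]$ can be brought arbitrarily close to an
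isomorphism, while the sub-diagram below $[X]$ and its conditioning on
$[U]$ change arbitrarily little. We give a short proof, in which the
arrow is contracted by conditioning on a random function of $U$. No
approximation by homogeneous diagrams is needed.
\end{abstract}

\maketitle

\section{Introduction}

In~\cite{MP18,MP19b} Matveev and Portegies developed a theory of
\emph{tropical diagrams of probability spaces}. Its application to the
entropic cone in~\cite{MP20} rests on an operation called \emph{arrow
contraction}, whose existence is the main theorem of~\cite{MP19a}. That
theorem is restated below as Theorem~\ref{t:contraction}, and our
purpose is to give a simpler proof of it.

One is given a diagram whose initial space $Z$ is the joint of two
spaces $X$ and $U$. The descendants of $X$ form a sub-diagram $\Xcal$.
The task is to make the length $H(Z|X)$ of the arrow $Z\to X$ negligible,
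while keeping both $\Xcal$ and the conditioned diagram $[\Xcal|U]$ almost
intact.

Suppose that we condition the whole diagram on a function $S$ of $U$.
This has no effect on $[\Xcal|U]$, since $U$ already determines $S$. It
shortens the arrow by exactly $H(S|X)$. Finally, it has little effect on
$\Xcal$ if $S$ is nearly independent of $X$. So all we need is a function
of $U$ that is nearly independent of $X$ and has entropy close to
$H(U|X)$. On a high tensor power of the diagram a random function will
do.

\subsection{Two examples}
\subsubsection{Noise that splits off}
Let $U=(V,W)$, where $V$ is a function of $X$ and $W$ is independent of
$X$. Conditioning on $S=W$ turns the fan $(X\ot Z\to U)$ into
$(X\ot X\to V)$ and leaves $\Xcal$ as it was. The arrow is contracted
without any error.

\subsubsection{Noise that does not split off}
Let $X=(X_1,X_2)$ be a pair of independent fair bits and let
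$U=X_1+X_2+W$ modulo $2$, where the bit $W$ is independent of $X$ and
equals $1$ with probability $q\in(0,1/2)$. The transition matrix from
$X_1+X_2$ to $U$ is invertible, and so are its tensor powers. Hence no
non-constant function of $U^n$ is independent of $X^n$. However, given
$X^n$, the parity of $U^n$ is a coin with bias only $(1-2q)^n$. A random
function extracts almost $nH(U|X)/\ln 2$ such bits at once.

\medskip
If only the entropies of the spaces in $\Xcal$ and $[\Xcal|U]$ are to be
preserved, arrow contraction becomes the Ahlswede--K\"orner lemma,
see~\cite{AK77,MMRV02} and the recent accounts
in~\cite[Section~3.7]{Csi25} and~\cite[Section~2.5]{MR25}. The only
earlier proof known to us that preserves the diagrams themselves is the
one in~\cite{MP19a}. It first passes to a homogeneous diagram, by the
Asymptotic Equipartition Property for diagrams from~\cite{MP18}. It then
assembles a new diagram from a random sample of atoms of $U$, and controls
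it by two separate estimates, each combining the Chernoff bound with a
union bound, together with a local estimate derived from the Slicing
Lemma. A fiber of our function $S$ plays the role of that sample, and
inequality~\eqref{eq:local} below is a crude form of that local estimate.

The existence of nearly independent functions is known as privacy
amplification, or leftover hashing, see~\cite{ILL89,BBCM95}.
Lemma~\ref{l:hash} and the bound~\eqref{eq:decay} together amount to
Hayashi's version of it, \cite[Theorem~1]{Hay11}; both are proved here in
full. Conditioning on a nearly independent hash value is the method by
which Yassaee, Aref and Gohari derive coding theorems in~\cite{YAG14}.
Kaced and Romashchenko used hashing to construct almost entropic points
in~\cite{KR13}.

Our contribution is the observation that this device performs arrow
contraction on whole diagrams. It requires no symmetry, so the
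Asymptotic Equipartition Property for diagrams is not used. Conditioning
retains the shape of a diagram, so nothing has to be assembled. Both
remaining estimates come from a single lower bound on $H(S|X)$, which is
an application of Jensen's inequality.

\section{Preliminaries}

\subsection{Probability spaces and their diagrams}
\subsubsection{Diagrams}
Probability spaces are finite, $|X|$ is the number of atoms (points of
positive weight) of $X$, and sums run over atoms. A \emph{reduction} is a
measure-preserving map. An \emph{indexing category} $\Gbf$ is a finite
poset in which any two objects have a least common ancestor, where $i$ is
an ancestor of $j$, and $j$ a descendant of $i$, if there is a morphism
$i\to j$. The number of its objects is $\size{\Gbf}$. A
\emph{$\Gbf$-diagram} is a commutative diagram of probability spaces and
reductions indexed by $\Gbf$. For a space $X$ in it, $\lceil X\rceil$ and
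$\lfloor X\rfloor$ are the sub-diagrams of descendants and of ancestors of
$X$, respectively, both including $X$.

Every diagram $\Zcal$ has an initial space $Z$, and we regard all its
spaces as random variables on $Z$. We write $H$ and $I$ for entropy and
mutual information, with natural logarithms. A fan $X\ot Z\to U$ is
\emph{minimal} if the pair $(X,U)$ determines $Z$. The tensor product of
diagrams is the space-wise independent product, and $\Zcal^n$ is the
$n$-th tensor power.

Given a reduction $Z\to S$ and an atom $s\in S$, the $\Gbf$-diagram
$\Zcal|s$ has the same sets and maps as $\Zcal$, with all distributions
conditioned on the event $S=s$. A sub-diagram $\Xcal$ of $\Zcal$ becomes a
sub-diagram $\Xcal|s$ of $\Zcal|s$.

\subsubsection{Two classical inequalities}
We use the following facts, see~\cite{CT06}. \emph{Pinsker's inequality}
states that $\frac12\|\pi'-\pi\|_1^2\leq D(\pi'\|\pi)$ for probability
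distributions $\pi,\pi'$ on a finite set, where $D$ is the
Kullback--Leibler divergence. \emph{Fano's inequality} states that
$H(A|B)\leq\ln2+\alpha\ln N$ whenever $A$ and $B$ take values in the same
set of at most $N$ points and differ with probability at most $\alpha$.

\subsection{Tropical Diagrams}\label{s:tropical}
\subsubsection{Intrinsic Entropy Distance}
Let $\Xcal=\{X_i\}$ and $\Ycal=\{Y_i\}$ be diagrams of the same shape. A
coupling of their initial spaces makes all $X_i$ and $Y_i$ jointly
distributed. The \emph{intrinsic entropy distance} is
\[
  \ikd(\Xcal,\Ycal):=\inf\sum_i\big(H(X_i|Y_i)+H(Y_i|X_i)\big),
\]
where the infimum is over all such couplings.

\subsubsection{The tropical cone}
A \emph{tropical diagram} $[\Zcal]$ is represented by a quasi-linear
sequence $(\Zcal(n))$ of $\Gbf$-diagrams, that is, a sequence in which
$\Zcal(m+n)$ agrees with $\Zcal(m)\otimes\Zcal(n)$ up to a suitably
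sublinear error. Two sequences are identified if the \emph{asymptotic
entropy distance}
\[
  \aikd([\Xcal],[\Ycal]):=\lim_{n\to\infty}\tfrac1n\,
  \ikd\big(\Xcal(n),\Ycal(n)\big)
\]
between them vanishes. A diagram $\Zcal$ defines the tropical diagram
$\lin{\Zcal}$ represented by $(\Zcal^n)$. A combination
$\sum_s\lambda_s\lin{\Zcal_s}$ with $\lambda_s\geq0$ is represented by
$\bigotimes_s\Zcal_s^{\lfloor\lambda_sn\rfloor}$. The length of an arrow
$[Z]\to[X]$ is $[Z|X]:=\lim\frac1nH(Z(n)|X(n))$.

We need only the basic properties of this construction, for which
see~\cite[Sections~2 and~3]{MP19b}. Tropical $\Gbf$-diagrams form a convex
cone in a normed space, whose norm induces $\aikd$. The length of an arrow
is linear, passing to a sub-diagram is linear and does not increase
distances, and $\aikd(\lin\Xcal,\lin\Ycal)\leq\ikd(\Xcal,\Ycal)$.
Quasi-linearity implies, by~\cite[Corollary~2.4]{MP19b}, that
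\begin{equation}\label{eq:limit}
  [\Zcal]=\lim_{n\to\infty}\tfrac1n\lin{\Zcal(n)}.
\end{equation}

\subsection{Conditioning in Tropical Diagrams}
Let $\Xcal$ be a sub-diagram and $U$ a space in a diagram $\Zcal$.
Following~\cite[Section~3]{MP19c}, set
\[
  [\Xcal|U]:=\sum_up(u)\,\lin{\Xcal|u}.
\]
Then $[\Xcal^n|U^n]=n[\Xcal|U]$. In a tropical diagram, conditioning is
defined by
\begin{equation}\label{eq:cond}
  [\Xcal|U]:=\lim_{n\to\infty}\tfrac1n[\Xcal(n)|U(n)].
\end{equation}
This is a well-defined linear operation, \cite[Section~3.5]{MP19c}, and on
$\lin\Zcal$ it agrees with the previous one.

\section{Arrow Contraction}

\subsection{Admissible Fans}
A minimal fan $X\ot Z\to U$ in a diagram is \emph{admissible} if $Z$ is
initial and $\lceil X\rceil$ and $\lfloor U\rfloor$ together contain all
the spaces. The last two conditions depend only on the position of the fan
in $\Gbf$.

For a tropical fan one may ask for minimality in the indexing category
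only, or also for the spaces. The proof below covers both readings. It does
not use minimality of the given fan, and the diagram it produces has a
representing sequence in every member of which the fan is minimal.

\subsection{The Contraction Theorem}
The following is \cite[Theorem~3.1]{MP19a}.

\begin{theorem}\label{t:contraction}
Suppose a tropical $\Gbf$-diagram $[\Zcal]$ contains an admissible fan
$([X]\ot[Z]\to[U])$, and let $\epsilon>0$. There is a tropical
$\Gbf$-diagram $[\Zcal']$ in which the fan $([X']\ot[Z']\to[U'])$ in the
same position is admissible and, for $[\Xcal]:=\lceil X\rceil$ and
$[\Xcal']:=\lceil X'\rceil$,
\begin{enumerate}
\item[(i)] $\aikd([\Xcal'|U'],[\Xcal|U])\leq\epsilon$,
\item[(ii)] $\aikd([\Xcal'],[\Xcal])\leq\epsilon$,
\item[(iii)] $[Z'|X']\leq\epsilon$.
\end{enumerate}
\end{theorem}

We do not address the question, raised in~\cite{MP19a}, of attaining
$\epsilon=0$. The theorem will be deduced from a statement about a single
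diagram of probability spaces, proved in Section~\ref{s:proof}.

\begin{proposition}\label{p:main}
Let $(X\ot Z\to U)$ be a minimal fan in a $\Gbf$-diagram $\Zcal$ of
probability spaces with initial space $Z$, and let
$\Xcal:=\lceil X\rceil$. For an integer $m\geq1$ set
\begin{equation}\label{eq:eta}
  \eta:=\sum_{x,u}p(x,u)\ln\big(1+m\,p(u|x)\big).
\end{equation}
Then there is a reduction $U\to S$ such that
\begin{enumerate}
\item the fan is minimal in every $\Zcal|s$, and $(\Xcal|s)|u=\Xcal|u$ for
  every atom $u$ of $U|s$;
\item $\sum_sp(s)\,\ikd(\Xcal|s,\Xcal)
  \leq2\size{\Gbf}\big(\ln2+\sqrt\eta\,\ln|X|\big)$;
\item $H(Z|X,S)\leq H(U|X)-\ln m+\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{t:contraction}]
\emph{Step 1.} Suppose that $[\Zcal]=\lin\Zcal$ for a diagram $\Zcal$ in
which the fan is minimal, so that $h:=H(U|X)=H(Z|X)$. If $h\leq\epsilon$,
take $[\Zcal']=[\Zcal]$. Otherwise put $R:=h-\epsilon/2>0$ and apply
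Proposition~\ref{p:main} to $\Zcal^n$ with
$m:=\lceil e^{nR}\rceil\leq2e^{nR}$. We obtain a reduction $U^n\to S$.
Denote the corresponding quantity~\eqref{eq:eta} by $\eta_n$.

We claim that $\eta_n\to0$. The function
\[
  g(\theta):=e^{\theta R}\sum_{x,u}p(x,u)\,p(u|x)^\theta
\]
has $g(0)=1$ and $g'(0)=R-h<0$, so $g(\theta)<1$ for some
$\theta\in(0,1]$. For $y\geq0$ we have
$(1+y)^\theta\leq1+y^\theta\leq e^{y^\theta}$, that is,
$\ln(1+y)\leq y^\theta/\theta$. Therefore
\begin{equation}\label{eq:decay}
  \eta_n\leq\frac{m^\theta}{\theta}
  \Big(\sum_{x,u}p(x,u)\,p(u|x)^\theta\Big)^n
  \leq\frac2\theta\,g(\theta)^n\longrightarrow0.
\end{equation}

Now define
\[
  [\Zcal']:=\frac1n\sum_sp(s)\,\lin{\Zcal^n|s}.
\]
Tensor products of minimal fans are minimal, so by~(1) the fan is minimal
in every member of the sequence representing $[\Zcal']$. By~(1) and the
linearity of conditioning,
\[
  [\Xcal'|U']
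  =\frac1n\sum_sp(s)\sum_{\bar u}p(\bar u|s)\,\lin{\Xcal^n|\bar u}
  =\frac1n[\Xcal^n|U^n]=[\Xcal|U].
\]
Since $[\Xcal]=\frac1n\lin{\Xcal^n}$, convexity of the norm and~(2) give
\[
  \aikd([\Xcal'],[\Xcal])
  \leq\frac1n\sum_sp(s)\,\ikd(\Xcal^n|s,\Xcal^n)
  \leq2\size{\Gbf}\Big(\frac{\ln2}n+\sqrt{\eta_n}\,\ln|X|\Big).
\]
Finally, by~(3),
\[
  [Z'|X']=\frac1nH(Z^n|X^n,S)\leq h-R+\frac{\eta_n}n
  =\frac\epsilon2+\frac{\eta_n}n.
\]
Thus (i)--(iii) hold for large $n$.

\emph{Step 2.} Let $[\Zcal]$ be arbitrary. By~\eqref{eq:limit}
and~\eqref{eq:cond}, there is a member $\Zcal(l)$, $l\geq1$, of a
representing sequence with
\[
  \aikd\Big(\tfrac1l\lin{\Xcal(l)},[\Xcal]\Big)\leq\frac\epsilon2,
  \qquad
  \aikd\Big(\tfrac1l[\Xcal(l)|U(l)],[\Xcal|U]\Big)\leq\frac\epsilon2.
\]
We may assume that the fan in $\Zcal(l)$ is minimal. If it is not, replace
each space by the joint of those of its descendants that belong to
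$\Xcal(l)$ or equal $U(l)$, with coordinate projections as arrows. This
gives a $\Gbf$-diagram whose initial space is the joint of $X(l)$ and
$U(l)$, while $\Xcal(l)$, $U(l)$ and their joint distribution are unchanged
up to isomorphism.

Apply Step~1 to $\lin{\Zcal(l)}$ with $\epsilon/2$ in place of $\epsilon$,
and multiply the result by $1/l$. By the triangle inequality, the diagram
so obtained satisfies (i)--(iii).
\end{proof}

\subsection{Homogeneous Diagrams}
This subsection is not needed for the theorem. It shows that the explicit
bounds of \cite[Proposition~3.2]{MP19a} also follow from
Proposition~\ref{p:main}, under the assumption on $|X|$ made in the proof
there. A diagram is \emph{homogeneous} if its automorphisms act
transitively on the atoms of each of its spaces.

\begin{corollary}
In the setting of Proposition~\ref{p:main}, let $\Zcal$ be homogeneous and
$|X|\geq e^{20}$. Then there is a $\Gbf$-diagram $\Zcal'$ in which the fan
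is minimal, $\Xcal'|u'\cong\Xcal|u$ for all atoms $u'\in U'$ and $u\in U$,
and
\[
  \ikd(\Xcal',\Xcal)\leq20\size{\Gbf},\qquad H(Z'|X')\leq4\ln\ln|X|.
\]
\end{corollary}

\begin{proof}
Put $L:=\ln|X|$ and $d:=|Z|/|X|$. By homogeneity, all the diagrams
$\Xcal|u$ are isomorphic and $p(u|x)=1/d$ for every atom $(x,u)$. If
$d\leq L^2$, take $\Zcal'=\Zcal$. Otherwise let $m:=\lceil d/L^2\rceil$, so
that $\eta\leq m/d\leq2/L^2$. The right-hand sides of~(2) and~(3) are then
less than $5\size{\Gbf}$ and $3\ln L$, respectively. By Markov's
inequality, $\Zcal'=\Zcal|s$ violates the two required bounds for sets of
atoms $s$ of weight less than $1/4$ and $3/4$. Hence some $s$ satisfies
both.
\end{proof}

\section{Hashing Estimate}

In this section we find a function of $U$ with at most $m$ values whose
entropy given $X$ is within $\eta$ of the trivial upper bound $\ln m$.

\begin{lemma}\label{l:hash}
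Let $X$ and $U$ be jointly distributed finite random variables, let
$m\geq1$ be an integer, and define $\eta$ by~\eqref{eq:eta}. There is a map
$f:U\to\{1,\dots,m\}$ such that
\[
  H(f(U)|X)\geq\ln m-\eta.
\]
\end{lemma}

\begin{proof}
For any $f$,
\[
  H(f(U)|X)=-\sum_{x,u}p(x,u)\ln\sum_{u':\,f(u')=f(u)}p(u'|x).
\]
Choose the values of $f$ independently and uniformly. The inner sum always
contains the term $u'=u$, and contains each other term with probability
$1/m$. So its expectation is at most $p(u|x)+1/m$. By Jensen's inequality,
\[
  \mathbb{E}_f\,H(f(U)|X)
  \geq-\sum_{x,u}p(x,u)\ln\Big(p(u|x)+\frac1m\Big)=\ln m-\eta.
\]
Some $f$ does at least as well as the average.
\end{proof}

\section{Proof of Proposition~\ref{p:main}}\label{s:proof}

\subsection{The construction}
Let $S:=f(U)$, with $f$ from Lemma~\ref{l:hash}. The pair $(X,U)$ still
determines $Z$ after conditioning on $S=s$. If $u$ is an atom of $U|s$, then
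the event $U=u$ is contained in the event $S=s$, so $(\Xcal|s)|u=\Xcal|u$.
This proves~(1).

\subsection{The estimates}
\subsubsection{The length of the arrow}
Since $Z$ is the joint of $X$ and $U$, and $S$ is a function of $U$, the
chain rule gives
\[
  H(Z|X,S)=H(U|X,S)=H(U|X)-H(S|X)\leq H(U|X)-\ln m+\eta.
\]
This proves~(3).

\subsubsection{The entropy distance}
Let $\alpha_s:=\frac12\|p_{X|s}-p_X\|_1$. Couple $X|s$ with $X$ so that they
differ with probability $\alpha_s$, by putting the weight
$\min\{p(x|s),p(x)\}$ on each diagonal point $(x,x)$. The diagrams $\Xcal|s$
and $\Xcal$ have the same maps. Hence, at each of their at most
$\size{\Gbf}$ positions, the two random variables differ with probability at
most $\alpha_s$ and take values in the same set of at most $|X|$ points. By
Fano's inequality,
\begin{equation}\label{eq:local}
  \ikd(\Xcal|s,\Xcal)\leq2\size{\Gbf}\big(\ln2+\alpha_s\ln|X|\big).
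\end{equation}
On the other hand, Pinsker's inequality and $H(S)\leq\ln m$ give
\begin{align*}
  \Big(\sum_sp(s)\,\alpha_s\Big)^2
  &\leq\sum_sp(s)\,\alpha_s^2
  \leq\sum_sp(s)\,D(p_{X|s}\|p_X)\\
  &=I(X:S)=H(S)-H(S|X)\leq\eta.
\end{align*}
Averaging~\eqref{eq:local} over $s$ proves~(2).\qed

\end{document}
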